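\documentclass[12pt,reqno]{amsart}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mone}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[The Cost of Learning Non-Smooth Functions]{The Computational Cost of Learning\\ Non-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Least squares over deep neural networks (DNNs) estimates piecewise smooth functions at nearly the minimax rate. We determine the cost of this rate in the statistical query model, which contains every training method that relies on gradients only up to their standard errors. For functions on $[0,1]^D$ with two or more boundaries, and for every $a$ between $D$ and the smoothness of the class, the error $n^{-a/(a+D-1)+o(1)}$ can be reached with $n^{\gamma_D(a)+o(1)}$ queries and with no fewer. The exponent is explicit, and equals $\frac1D\binom{a+D-2}{D-1}$ for integer $a$. In the plane, the minimax rate for boundaries of integer smoothness $\alpha\ge2$ costs $n^{\alpha/2}$ queries. Hence a polynomial budget puts a ceiling on the smoothness that can be exploited, whatever the architecture, and it does so already in dimension two. On actual samples, the same lower bound holds for the Lasso and for thresholding, tuned at the noise level, over arbitrary dictionaries.
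\end{abstract}

\maketitle

\section{Introduction}

Non-smooth regression functions give one of the clearest statistical arguments for deep neural networks (DNNs). Consider functions on $[0,1]^D$ that are $\beta$-smooth on pieces bounded by $\alpha$-smooth hypersurfaces. Imaizumi and Fukumizu \cite{IF19,IF22} showed that least squares over DNNs estimates them from $n$ observations with squared error
\begin{equation}\label{eq:rate}
 \max\left\{n^{-2\beta/(2\beta+D)},\ n^{-\alpha/(\alpha+D-1)}\right\}
\end{equation}
up to logarithmic factors. This is the minimax rate, and linear estimators miss it in general. Similar comparisons were later made for other classes \cite{Suz19,HS20}.

The argument takes a global minimizer of a non-convex loss as given. It does not say whether the advantage survives when the estimator has to be computed. For globally smooth functions, nearly minimax rates have since been proved for networks trained by gradient descent \cite{KMK26,ZWW26}. The standard lower bounds for training \cite{SVWX17,GGJKK20,DKKZ20} draw their strength from a growing input dimension, and say nothing about an image on the unit square.

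This paper finds the cost of the rate \eqref{eq:rate}, and of slower rates, in fixed dimension. We measure cost by the number of \textit{statistical queries} \cite{Kea98,FGRVX17}: expectations that the estimator may choose adaptively, each returned up to its standard error at sample size $n$. One gradient step for one parameter is one query. The answer is governed by
\begin{equation}\label{eq:gamma}
 \gamma_D(a):=\frac{\Gamma(a)}{a+D-1},\qquad
 \Gamma(a):=\sum_{i\in\N_0^{D-1}}(a-|i|)_+ .
\end{equation}
The function $\gamma_D$ is continuous and strictly increasing. It equals $\frac1D\binom{a+D-2}{D-1}$ at integers, and so grows like $a^{D-1}/D!$.

Our results are the following.
\begin{itemize}
\item For $a\ge D$, error $n^{-a/(a+D-1)}$ requires $n^{\gamma_D(a)-o(1)}$ queries (Theorem \ref{thm:lower}). This holds even for the indicator of the region between two polynomial graphs, and it applies to networks of any depth, width and activation.
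\item The exponent is exact. For any fixed number of pieces and boundaries, intersecting in any way, $n^{\gamma_D(a)+\varepsilon}$ queries reach this error up to logarithmic factors whenever \eqref{eq:rate} allows it (Theorem \ref{thm:upper}). Table \ref{table:cost} lists some values.
\item On actual samples, the Lasso, thresholding and greedy selection, tuned at the noise level, need a dictionary of $n^{\gamma_D(a)-o(1)}$ functions, however it is designed (Theorem \ref{thm:dict}). This extends the comparison with DNNs from linear estimators and particular frames to arbitrary dictionaries.
\end{itemize}
The proofs are in the supplementary material.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $a=2$ & $a=3$ & $a=4$ & $a=6$ & $a=10$\\
\midrule
$D=2$ & $n$ & $n^{3/2}$ & $n^{2}$ & $n^{3}$ & $n^{5}$\\
$D=3$ & & $n^{2}$ & $n^{10/3}$ & $n^{7}$ & $n^{55/3}$\\
$D=4$ & & & $n^{5}$ & $n^{14}$ & $n^{55}$\\
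\bottomrule
\end{tabular}
\end{center}
\caption{Number of queries that is necessary and sufficient for error $n^{-a/(a+D-1)}$, up to factors $n^{o(1)}$.\label{table:cost}}
\end{table}

\subsection{Notation}
We write $I=[0,1]$, $d=D-1$ and $[z]=\{1,\dots,z\}$. For a multi-index $i$, $|i|$ is the sum of its entries. For a set $E$, $|E|$ is its Lebesgue measure. The norm and inner product of $L^2(I^D)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_E$ is the norm of $L^2(E)$. The vector $x_{-e}$ is $x$ without its $e$-th coordinate. The space $\mP_k$ of polynomials on $\R^d$ of degree at most $k$ has dimension $A_k=\binom{k+d}{d}$. Constants $C$ do not depend on $n$ and may change from line to line.

\section{Regression with Piecewise Smooth Functions}

\subsection{Model and Function Class}
Fix $D\ge2$ and $\sigma>0$. The observations $(X_i,Y_i)$, $i\in[n]$, are independent copies of $(X,Y)$, where
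\[
 Y=f^*(X)+\xi ,
\]
$X$ is uniform on $I^D$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

Fix $F\ge1$, and let $H^\alpha_F$ be the ball of radius $F$ in the H\"older space of order $\alpha$. A \textit{basis piece} is a set $\{x\in I^D:\pm(x_e-h(x_{-e}))\ge0\}$ with $e\in[D]$ and $h\in H^\alpha_F(I^d)$. A \textit{piece} is an intersection of $J$ basis pieces. Following \cite{IF19}, we put
\[
 \mF=\mF_{M,J,\alpha,\beta}:=\Bigl\{\sum_{m\in[M]}f_m\mone_{R_m}\ :\ f_m\in H^\beta_F(I^D),\ R_m\text{ is a piece}\Bigr\}.
\]
In \cite{IF19}, a basis piece must also be the intersection of $I^D$ with an embedded ball. Our upper bound does not need this condition, and the examples in our lower bounds satisfy it.

\subsection{The Rate without a Budget}
Define the effective smoothness
\[
 \alpha_*:=\min\{\alpha,\ 2\beta d/D\}.
\]
The rate \eqref{eq:rate} is then $n^{-\alpha_*/(\alpha_*+d)}$. We write every slower rate as $n^{-a/(a+d)}$ with $a<\alpha_*$, so that $a$ is the part of the smoothness which an estimator exploits.

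\section{Estimators with a Budget and Theoretical Analysis}

\subsection{Statistical Query Estimators}
A \textit{query} is a measurable function $q:I^D\times\R\to\R$ such that $q(X,Y)$ has finite variance whenever the regression function is bounded. A number $y$ is an \textit{admissible answer} if
\begin{equation}\label{eq:oracle}
 \bigl|y-\Ep_{f^*}[q(X,Y)]\bigr|\le\sqrt{\Var_{f^*}(q(X,Y))/n}.
\end{equation}
An \textit{estimator with budget $Q$} makes at most $Q$ queries and returns a function $\hat f$. It may be randomized, each query may depend on all earlier answers, and computation between queries is free. The best error with this budget is
\[
 R_n(Q):=\inf_{\hat f}\ \sup_{f^*\in\mF}\ \sup_{\text{oracle}}\ \Ep\bigl[\|\hat f-f^*\|^2\bigr],
\]
where the inner supremum is over all rules that give admissible answers.

For $[0,1]$-valued queries, an answer satisfying \eqref{eq:oracle} is valid for the usual oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX17}. Our lower bound therefore holds for that oracle too.

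\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose $MJ\ge2$ and $\alpha,\beta>0$, and fix an integer $k\ge D$. There is a constant $C$ such that, for all large $n$ and all $Q\ge1$,
\[
 R_n(Q)\ \ge\ (\log n)^{-C}\; n^{-k/(k+D)}\; Q^{-1/\binom{k+D}{D}} .
\]
\end{theorem}

The proof uses only the zero function and indicators of thin layers around graphs of polynomials of degree $k$. This family has finitely many parameters, so its minimax error is $O(\log n/n)$. The main step shows that a fixed function can correlate with only a small fraction of the layers. It rests on an inequality for Vandermonde determinants.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $M,J\in\N$, $2\le a\le\alpha_*$ and $\varepsilon>0$. There is a constant $C$ such that, for all large $n$,
\[
 R_n\bigl(n^{\gamma_D(a)+\varepsilon}\bigr)\ \le\ n^{-a/(a+d)}(\log n)^C .
\]
\end{theorem}

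Two difficulties have to be overcome. First, a search over all local configurations of $MJ$ boundaries would multiply the exponent by about $MJ$. We prove a covering lemma which shows that intersections and tangencies cost no more than a single layer. Second, even the search for a single layer is too expensive if it is repeated at every location. The estimator searches at a few random locations, and uses the outcome to narrow the search nearby.

The two theorems meet, and give the trade-off between error and budget.

\begin{corollary}\label{cor:exact}
Suppose $MJ\ge2$.
\begin{enumerate}
\item[(i)] If $a\ge D$ and $0\le\gamma<\gamma_D(a)$, there is $c>0$ with $R_n(n^\gamma)\ge n^{-a/(a+d)+c}$ for all large $n$.
\item[(ii)] If $D<a\le\alpha_*$, then $R_n(n^{\gamma_D(a)})=n^{-a/(a+d)+o(1)}$.
\end{enumerate}
In particular, if $\alpha_*\ge D$, then $\gamma_D(\alpha_*)$ is the infimum of the exponents $\gamma$ for which $n^\gamma$ queries attain the minimax rate up to logarithmic factors.
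\end{corollary}

The estimator in Theorem \ref{thm:upper} works in a bounded number of rounds. Its queries have the form $Y\phi(X)$ with $\|\phi\|=1$, and the proof uses only that their answers have error $O(n^{-1/2})$. It can therefore be run on an actual sample, with a fresh part of the sample in each round and median-of-means answers. It can also be run with $\mathrm{VSTAT}(n)$, because $O(\log n)$ calls to that oracle answer such a query with error $O(n^{-1/2}\log n)$ \cite{Fel17}. Either change affects only logarithmic factors.

\section{Discussion: What Does the Advantage of DNNs Cost?}

\subsection{Training by Gradient Methods}
Consider a network with $S$ trainable parameters, trained for $T$ steps. At each step the method receives, for each parameter, an admissible answer for the partial derivative of the loss at the current parameter value. It has no other access to the data. The architecture, loss, initialization and update rule are arbitrary, provided that these derivatives are queries. Restarts count toward $T$. Such a method has budget $ST$, so Corollary \ref{cor:exact}(i) gives the following.

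\begin{corollary}\label{cor:gd}
Suppose $MJ\ge2$ and $\alpha_*\ge D$. If such a method attains the rate \eqref{eq:rate} up to a factor $n^{o(1)}$, uniformly over $\mF$ and over admissible answers, then $ST\ge n^{\gamma_D(\alpha_*)-o(1)}$.
\end{corollary}

The networks of \cite{IF19} need only $O(n^{d/(\alpha_*+d)})$ non-zero weights. As the smoothness grows, the optimal network becomes smaller, while the work needed to find it exceeds every fixed power of $n$.

\subsection{Non-Optimality of Dictionary Methods}
The next result concerns the sample itself and involves no oracle. Let $\phi_1,\dots,\phi_Q$ be measurable real functions on $I^D$, chosen before the data are seen. They may depend on $n$. We say that an estimator is \textit{screened at level $\lambda$} if it returns $0$ whenever
\[
 \Bigl|\sum_{i\in[n]}Y_i\phi_j(X_i)\Bigr|\le\lambda\Bigl(\sum_{i\in[n]}\phi_j(X_i)^2\Bigr)^{1/2}\qquad\text{for all }j\in[Q].
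\]
Its behavior on other samples is unrestricted. With normalized columns, the Lasso, the Dantzig selector, and hard and soft thresholding have this property. So do forward selection, matching pursuit and $L_2$-boosting when they stop at level $\lambda$. The standard choice is $\lambda=\kappa\sigma\sqrt{2\log Q}$ with $\kappa>1$.

\begin{theorem}\label{thm:dict}
Suppose $MJ\ge2$, $a\ge D$, $0<\gamma<\gamma_D(a)$ and $\kappa>1$. For all large $n$, every dictionary with $Q\le n^\gamma$ and every estimator screened at level $\lambda\ge\kappa\sigma\sqrt{2\gamma\log n}$ satisfy
\[
 \sup_{f^*\in\mF}\Ep_{f^*}\bigl[\|\hat f-f^*\|^2\bigr]\ge\tfrac12\, n^{-a/(a+d)} .
\]
\end{theorem}

No incoherence or frame condition is imposed. For each $\gamma$, once $\alpha_*$ is large enough, least squares over DNNs beats all of these methods by a power of $n$.

\subsection{Interpretation and Related Studies}
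The exponent \eqref{eq:gamma} has a simple meaning. Take a layer of thickness $\delta$. To see it above the noise, a query must follow it over a patch of side $\ell$ with $\delta\ell^d\approx1/n$. This requires a guess of the $i$-th Taylor coefficient of the layer to accuracy $\delta/\ell^{|i|}$. With $\delta=\ell^a$, the number of guesses is
\[
 \prod_{i\in\N_0^d}\max\{1,\ell^{|i|}/\delta\}=\ell^{-\Gamma(a)}\approx n^{\gamma_D(a)} .
\]
Theorem \ref{thm:lower} says that no other kind of query does better. Theorem \ref{thm:upper} says that nothing in $\mF$ is harder.

Local polynomial descriptions of boundaries are classical \cite{KT93}, and underlie wedgelets and surflets \cite{Don99,CWBB09}. The closest algorithmic work is by Arias-Castro, Efros and Levi \cite{AEL10}, building on \cite{ADH06}. They detect a single H\"older surface in noise with a network of polynomial pieces. In our notation it has about $n^{\gamma_D(a)+d/(a+d)}$ nodes. Theorem \ref{thm:upper} removes the second term of this exponent, and does so for estimation over the whole class $\mF$. Edge detection with a sublinear budget is studied in \cite{HNAGB15}. Limitations of particular systems, such as wavelets and curvelets, are proved in \cite{IF22,Sch16}.

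Several tools come from other areas. The passage from a determinant inequality to a bound for averages over polynomial graphs follows Gressman \cite{Gre22}, who treats such inequalities in general. We give a short entropy proof of the case we need. Thin polynomial layers also serve as hard instances in range searching \cite{AC23}. Lemma \ref{lem:ball} is related to the Mnets of discrete geometry \cite{DGJM19}.

The results have limits. Theorem \ref{thm:lower} concerns the query model, in which the errors in \eqref{eq:oracle} may be chosen unfavorably. It is not a lower bound for every algorithm, nor for gradient descent with exact arithmetic on a fixed sample; see \cite{AKMSS21,BS26} for this distinction. Theorem \ref{thm:upper} counts queries and not arithmetic operations, and its estimator is not gradient descent. Finally, we do not prove matching bounds for a single boundary ($MJ=1$) or for $a<D$. In the plane, the latter restriction excludes only sublinear budgets.

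\section{Conclusion}
We have determined the number of statistical queries needed to estimate piecewise smooth functions at each rate between $n^{-D/(2D-1)}$ and the minimax rate. A budget of $n^{\gamma_D(a)}$ has the same effect as lowering the smoothness to $a$. For very smooth boundaries, exact least squares over DNNs outperforms the standard sparse methods over any dictionary of a given polynomial size. In the query model, however, training the network takes at least as many queries as our bound demands of the dictionary. Whether this cost applies to all algorithms remains open.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Write $x=(u,v)\in I^d\times I$. Fix $k\ge D$, and put $A=A_k$ and $\nu=kA/D$. Adding the entry $k-|i|$ to a multi-index $i$ and using symmetry shows that $\sum_{|i|\le k}i_e=\nu$ for each $e\in[d]$. Moreover,
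\begin{equation}\label{eq:ident}
 \nu\ge A,\qquad A+\nu=\binom{k+D}{D},\qquad \frac{\nu}{A+\nu}=\frac{k}{k+D}.
\end{equation}

Let
\[
 h(u)=\frac12+\sum_{|i|\le k}\theta_iu^i,
\]
where the $\theta_i$ are independent and uniform on $[-c_0,c_0]$. We take $c_0>0$ so small that always $1/4\le h\le3/4$ and $h\in H^\alpha_F(I^d)$, and also $h+\delta\in H^\alpha_F(I^d)$ for $0<\delta\le1/4$. For such $\delta$, define the layer
\[
 T_h:=\{(u,v)\in I^D: h(u)\le v\le h(u)+\delta\},\qquad |T_h|=\delta .
\]
It is an intersection of two basis pieces. Up to a null set, its indicator is also a difference of indicators of two basis pieces. Hence $0$ and $\mone_{T_h}$ belong to $\mF$ when $MJ\ge2$.

We first prove a determinant inequality, then bound the correlation of a fixed function with $T_h$, and finally apply this bound to the queries.

\subsection{A determinant inequality}
For $z=(z_1,\dots,z_A)\in(\R^d)^A$, let $V(z)=\det(z_j^{\,i})_{j\in[A],\,|i|\le k}$.

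\begin{lemma}\label{lem:vdm}
Let $0<\eta\le1/2$ and $p=A+\nu/(1-\eta)$. For every measurable $U\subset I^d$,
\[
 \int_{U^A}|V(z)|\,dz\ \ge\ (\eta/2)^{2d\nu}\,|U|^{p}.
\]
\end{lemma}

\begin{proof}
Assume $|U|>0$. For each complex $w$ we have $\int_0^1|t-w|^{\eta-1}dt\le2/\eta$. Let $Z_0$ be a random variable on $I$ with differential entropy $H$. Gibbs' inequality, with the density proportional to $|t-w|^{\eta-1}$, gives
\begin{equation}\label{eq:gibbs}
 \Ep\log|Z_0-w|\ge\frac{H-\log(2/\eta)}{1-\eta}.
\end{equation}

Let $Z=(Z_1,\dots,Z_d)$ be uniform on $U$, and let $H_e$ be the conditional differential entropy of $Z_e$ given $Z_{e+1},\dots,Z_d$. Each $H_e$ is at most $0$, and $\sum_eH_e=\log|U|$.

Order the monomials lexicographically, comparing the exponent of $u_1$ first. Let $g$ be $u^i$ plus a linear combination of earlier monomials. As a polynomial in $u_1$, $g$ has degree $i_1$. Its leading coefficient is $u_2^{i_2}\cdots u_d^{i_d}$ plus earlier monomials in $u_2,\dots,u_d$, and is almost surely non-zero at $Z$. Condition on $Z_2,\dots,Z_d$, factor $g$, and apply \eqref{eq:gibbs} to each of its $i_1$ roots. Repeating this for the leading coefficient, we obtain
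\begin{equation}\label{eq:monic}
 \Ep\log|g(Z)|\ge\sum_{e\in[d]}i_e\,\frac{H_e-\log(2/\eta)}{1-\eta}.
\end{equation}

Now let $z_1,\dots,z_A$ be independent copies of $Z$. Let $V_j$ be the $j$-th leading principal minor of the matrix defining $V$, with $V_0=1$. These minors are almost surely non-zero. Given $z_1,\dots,z_{j-1}$, the ratio $V_j/V_{j-1}$ is the $j$-th monomial in $z_j$ plus earlier monomials. Summing \eqref{eq:monic} over $j$ gives
\[
 \Ep\log|V(z)|\ge\nu\,\frac{\log|U|-d\log(2/\eta)}{1-\eta}.
\]
The claim follows from Jensen's inequality, since $\int_{U^A}|V|=|U|^A\,\Ep|V(z)|$.
\end{proof}

\subsection{Correlation with a random layer}

\begin{lemma}\label{lem:corr}
There is $C=C(k,D,c_0)$ such that, for $\|\phi\|\le1$, $0<\tau<1/3$ and $0<\delta\le1/4$,
\[
 \Pr_h\Bigl(\int_{T_h}|\phi|>\tau\Bigr)\le C\,(\log(1/\tau))^C\,\delta^{A+\nu}\tau^{-2\nu}.
\]
\end{lemma}

\begin{proof}
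Take $\eta=1/(2\log(1/\tau))$, and let $p$ be as in Lemma \ref{lem:vdm}. For measurable $E\subset I^D$ and $g\in\mP_k$, put $U_g=\{u\in I^d:(u,g(u))\in E\}$. Let $dg$ be Lebesgue measure on the coefficients. The linear map $g\mapsto(g(z_j))_{j\in[A]}$ has determinant $V(z)$. By Fubini's theorem and a change of variables,
\[
 \int_{\mP_k}\int_{U_g^A}|V(z)|\,dz\,dg=|E|^A .
\]
Lemma \ref{lem:vdm} then gives $\int|U_g|^pdg\le(2/\eta)^{2d\nu}|E|^A$. Since $|E\cap T_h|=\int_0^\delta|U_{h+t}|\,dt$, Jensen's inequality yields
\begin{equation}\label{eq:moment}
 \Ep_h\Bigl[\bigl(|E\cap T_h|/\delta\bigr)^p\Bigr]\le(2c_0)^{-A}(2/\eta)^{2d\nu}|E|^A .
\end{equation}

The sets $\{|\phi|\le\tau/4\}$ and $\{|\phi|>4/\tau\}$ each contribute at most $\tau/4$ to $\int|\phi|$. The rest is covered by the sets
\[
 E_\lambda=\{\lambda<|\phi|\le2\lambda\},\qquad \lambda=2^j\tau/4\le4/\tau,\quad j\ge0 .
\]
There are $L\le C\log(1/\tau)$ of them, and $|E_\lambda|\le\lambda^{-2}$. If $\int_{T_h}|\phi|>\tau$, then for some $\lambda$,
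\[
 |E_\lambda\cap T_h|/\delta\ \ge\ \mu_\lambda:=\frac{\tau}{4L\lambda\delta}\ \ge\ \frac{\tau^2}{16L}.
\]
Since $0\le p-(A+\nu)\le2\nu\eta$, we have $\mu_\lambda^{-p}\le C\mu_\lambda^{-(A+\nu)}$. By \eqref{eq:moment} and Markov's inequality, the event for a given $\lambda$ has probability at most
\[
 C(\log(1/\tau))^C\,\lambda^{\nu-A}(\delta/\tau)^{A+\nu}.
\]
Use $\nu\ge A$ and $\lambda\le4/\tau$, and sum over $\lambda$.
\end{proof}

\subsection{Apply the bound to the queries}
For a query $q$, put $\phi_q(x)=\Ep[q(x,1+\xi)]-\Ep[q(x,\xi)]$. Then
\[
 \Ep_{\mone_{T_h}}[q]-\Ep_0[q]=\int_{T_h}\phi_q .
\]
The $\chi^2$-divergence between $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ equals $\chi:=e^{1/\sigma^2}-1$ in both directions. By the Cauchy--Schwarz inequality,
\[
 \phi_q(x)^2\le\chi\min\{\Var q(x,\xi),\ \Var q(x,1+\xi)\}.
\]
Integrating over $x$ gives $\|\phi_q\|^2\le\chi\Var_f(q)$ for every $\{0,1\}$-valued regression function $f$. Put $\tau=(\chi n)^{-1/2}$. It follows that $\Ep_0[q]$ is an admissible answer under $f^*=\mone_{T_h}$ whenever
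\begin{equation}\label{eq:hidden}
 \int_{T_h}|\phi_q|\le\tau\|\phi_q\|.
\end{equation}

Consider the oracle that returns $\Ep_0[q]$ when this is admissible, and the exact mean otherwise. Fix the internal randomness of an estimator. Under $f^*=0$ it makes a fixed sequence of at most $Q$ queries and returns some $\hat f_0$. Choose
\[
 \delta=8(\log n)^{-C'}(Qn^\nu)^{-1/(A+\nu)}
\]
with $C'$ large. By Lemma \ref{lem:corr} and a union bound, with probability at least $1/2$ over $h$, all these queries satisfy \eqref{eq:hidden}. In that case the estimator receives the same answers under $f^*=\mone_{T_h}$ and again returns $\hat f_0$. But
\[
 \|\hat f_0\|^2+\|\hat f_0-\mone_{T_h}\|^2\ge\delta/2 .
\]
Averaging over $h$ and the internal randomness gives $2R_n(Q)\ge\delta/4$. By \eqref{eq:ident}, this is the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}

In this section, $\Lambda$ denotes a quantity of the form $C(\log n)^C$ that may change from line to line, and $n$ is large. We define local models on small cubes, construct test sets for them, learn the models from coarse to fine scales, and then combine the local estimates. All selections of functions can be made from countable dense subsets, so measurability causes no difficulty.

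\subsection{Local models}
Put $\Gamma=\Gamma(a)$, $b=aD/(2d)\le\beta$ and $K=MJ$. Since $a\ge2$,
\begin{equation}\label{eq:Gbig}
 \Gamma-a\ge d(a-1)\ge d .
\end{equation}
Let $\ell$ be a power of $1/2$ with $\ell\asymp n^{-1/(a+d)}$, and let $\delta=\ell^a$. Then
\[
 \delta\asymp n^{-a/(a+d)},\qquad \delta\ell^d\asymp1/n,\qquad \ell^{-\Gamma}\asymp n^{\gamma_D(a)} .
\]
A dyadic cube of side $\ell$ is called \textit{fine}.

Every $h\in H^\alpha_F(I^d)$ extends to $\R^d$ with $H^a$-norm at most a constant $F_0$. For integer $a$, we only need the derivatives of order $a-1$ to be Lipschitz, and we read $H^a$ in that sense. A \textit{surface} is a function $G(x)=x_e-h(x_{-e})$ with $\|h\|_{H^a(\R^d)}\le F_0$. All surfaces are Lipschitz with a common constant $C_1\ge1$. The \textit{cells} of a collection of surfaces are the sets on which each of them has a prescribed strict sign. A surface \textit{crosses} a cube if it vanishes somewhere on the closure of the cube. Inside a dyadic cube of side $w$, it crosses at most $C(w/w')^d$ dyadic cubes of side $w'\le w$.

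We fix a representation of $f^*$ with $K$ surfaces. Define $\tilde f$ by replacing each $f_m$, on each fine cube $c$, by its Taylor polynomial of degree less than $b$ at the center. Then $|\tilde f|\le F_1$ for a constant $F_1$, and
\begin{equation}\label{eq:tilde}
 \|f^*-\tilde f\|_c^2\le C\ell^{2b+D}\le C/n .
\end{equation}
For $\|\phi\|=1$, an admissible answer to the query $Y\phi(X)$ is within $C/\sqrt n$ of $\langle f^*,\phi\rangle$.

Let $B$ be a dyadic cube with side $W\ge\ell$ and center $x^B$. The \textit{type at $B$} of the surface $x_e-h(x_{-e})$ consists of $e$ and the integers
\[
 \bigl\lfloor\partial^ih(x^B_{-e})/W^{a-|i|}\bigr\rfloor,\qquad1\le|i|<a .
\]
There are at most $n^C$ types, and boundedly many when $B=I^D$. If $G$ and $G'$ have the same type, Taylor's formula gives
\begin{equation}\label{eq:type}
 |\partial^i(G-G')|\le CW^{a-|i|},\qquad1\le|i|<a,
\end{equation}
within distance $O(W)$ of $B$.

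Let $K_0$ be the larger of $K$ and the number of types at $I^D$. A \textit{list at $B$} is a set $\mL$ of at most $K_0$ types at $B$. For a fine cube $c\subset B$, let $\mM_c(\mL)$ consist of the functions $g:c\to[-F_1,F_1]$ with the following property: there are at most $K$ surfaces with types in $\mL$ such that $g$ is a polynomial of degree less than $b$ on each of their cells. Put
\[
 \err_c(\mL):=\inf_{g\in\mM_c(\mL)}\|\tilde f-g\|_c^2\ \le\ F_1^2\ell^D .
\]
This error is zero if $\mL$ contains the types of all surfaces of $f^*$. It is also zero, for every $\mL$, if no surface of $f^*$ crosses $c$.

\subsection{Test sets for intersecting boundaries}

\begin{lemma}\label{lem:ball}
Let $\Omega\subset\R^d$ be a cube, $0\le k<a$, $K'\le2K$ and $1/n\le\mu\le1$. Fix measurable functions $p_1^0,\dots,p_{K'}^0$ on $\Omega$. Let $\mG$ be a set of at most $n^C$ tuples $(p_j)_{j\in[K']}$ with $p_j-p_j^0\in\mP_k$.

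There is a family of at most $\Lambda\mu^{-A_k}$ subsets of $\Omega$ with the following property. For each tuple in $\mG$, the set $U=\{\max_j|p_j|\le1\}$ is covered, up to measure $\mu|\Omega|$, by at most $C\log n$ members, each contained in $\{\max_j|p_j|\le2A_k+1\}$.
\end{lemma}

\begin{proof}
We may assume $|\Omega|=1$. Write $A=A_k$, and let $V$ be the Vandermonde determinant of degree $k$. For $z\in\Omega^A$ with $V(z)\ne0$, let $\pi_1,\dots,\pi_A\in\mP_k$ be the Lagrange polynomials of $z$, and let $\mathcal I_zp=\sum_ip(z_i)\pi_i$. Define
\[
 U_z=\Bigl\{u\in\Omega:\ \max_i|\pi_i(u)|\le1,\ \ \max_j|p_j^0(u)-\mathcal I_zp_j^0(u)|\le A+1\Bigr\}.
\]
This set does not depend on the tuple. Fix a tuple, and note that $p_j-\mathcal I_zp_j=p_j^0-\mathcal I_zp_j^0$. If $z\in U^A$, then $|\mathcal I_zp_j|\le A$ wherever $\max_i|\pi_i|\le1$. Hence
\begin{equation}\label{eq:sandwich}
 U\cap\{\max_i|\pi_i|\le1\}\ \subset\ U_z\ \subset\ \{\max_j|p_j|\le2A+1\}.
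\end{equation}

Let $U'\subset U$ have measure at least $\mu$, and draw $z_1,\dots,z_A,u$ independently and uniformly from $U'$. By Cramer's rule, $|\pi_i(u)|$ is the absolute Vandermonde determinant of these points with $z_i$ omitted, divided by the one with $u$ omitted. By symmetry, all these ratios are at most one with probability at least $1/(A+1)$. So $|U'\cap U_z|/|U'|$ has mean at least $1/(A+1)$. With $\rho=1/(2A+2)$, it is at least $\rho$ with probability at least $\rho$. Consequently, a uniform $z\in\Omega^A$ satisfies
\begin{equation}\label{eq:good}
 z\in(U')^A\quad\text{and}\quad|U'\cap U_z|\ge\rho|U'|
\end{equation}
with probability at least $\rho\mu^A$.

Draw $\lceil\rho^{-1}\log n\rceil$ independent batches, each of $\lceil C'\mu^{-A}\log n\rceil$ uniform points of $\Omega^A$. The family consists of the corresponding sets $U_z$. For a fixed tuple, go through the batches in order, and let $U'$ be the part of $U$ not yet covered. As long as $|U'|\ge\mu$, the next batch contains a point satisfying \eqref{eq:good}, except with probability $n^{-\rho C'}$, and we add its set to the cover. If no batch fails, the uncovered measure ends at most $\max\{\mu,1/n\}=\mu$, and the chosen sets satisfy \eqref{eq:sandwich}. For large $C'$, a union bound shows that some realization works for all of $\mG$.
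\end{proof}

The next lemma is the reason why the exponent does not depend on $M$ or $J$.

\begin{lemma}\label{lem:cover}
Let $\mL$ be a list at a cube $B$ of side $W$, let $c\subset B$ be a fine cube, and let $1\le s\le\ell/\delta$. There is a family of at most
\begin{equation}\label{eq:size}
 \Lambda\,\frac{\ell}{s\delta}\,(W/\ell)^{\Gamma-a}
\end{equation}
subsets of $c$ with the following property. For any $K'\le2K$ surfaces $G_1,\dots,G_{K'}$ with types in $\mL$, the cube $c$ is covered, up to measure $\Lambda s/n$, by at most $\Lambda$ members, each contained in a single cell.
\end{lemma}

\begin{proof}
Put $\eta=1/(8C_1)$ and $\zeta=1/(8A_{\lceil a\rceil}+6)$. A large constant $C_2$ will be chosen depending on these. For $j\ge1$, let $\delta_j=\delta(W/\ell)^{(a-j)_+}$, so that $\delta_j=W^{a-j}\ell^j$ when $j<a$.

We use Taylor's formula in the following form. Let $\Omega\subset\R^d$ be a cube with side $\ell$ and center $u_0$. Suppose that $\|r\|_{H^a(\Omega)}\le C$ and that $|\partial^ir|\le CW^{a-|i|}$ on $\Omega$ for $1\le|i|<a$. Then, for $0\le k<a$,
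\begin{equation}\label{eq:taylor}
 \sup_{u\in\Omega}\Bigl|r(u)-\sum_{|i|\le k}\theta_i\Bigl(\frac{u-u_0}{\ell}\Bigr)^i\Bigr|\le C\delta_{k+1}
\end{equation}
for some $\theta_i\in\delta\Z$ with $|\theta_0-r(u_0)|\le\delta$ and $|\theta_i|\le C\delta_{|i|}$ for $i\ne0$. Rounding to $\delta\Z$ is harmless because $\delta_j\ge\delta$.

\textbf{Step 1. Split the cube by the distance to the surfaces.}
Let $\gap(x)=\min_j|G_j(x)|$. The part of $c$ with $\gap<C_2s\delta$ has measure at most $Cs\delta\ell^d\le Cs/n$, and we leave it uncovered. We put in the family a partition of $c$ into boundedly many cubes of diameter at most $\ell/C_1$. Each of them that meets $\{\gap>\ell\}$ lies in one cell.

The remainder is covered by $O(\log n)$ sets of the form
\[
 Z=\{x\in c:\ \omega\le\gap(x)=|G_{j_0}(x)|<2\omega\},\qquad \omega=2^lC_2s\delta\le\ell,\quad l\ge0 .
\]
Fix one of them. Permute the coordinates so that $G_{j_0}(u,v)=v-h(u)$, and let $\Omega$ be the projection of $c$ to the variable $u$. Let $k\ge0$ be the least integer with $C_2\delta_{k+1}\le\omega$. Then $k<a$, and $\omega<C_2\delta_j$ for $1\le j\le k$. Put $\mu=s\delta/\omega\in[1/n,1]$.

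\textbf{Step 2. Discretize the nearest surface.}
Consider all functions $h'+t$ such that $v-h'(u)$ is a surface of the same type as $G_{j_0}$, $|t|\le3\omega$, and $|v-h'(u)-t|\le\ell$ at some point of $c$. Subtract a fixed one of these functions. By \eqref{eq:type}, the differences satisfy \eqref{eq:taylor}, with $|\theta_0|\le C\ell$.

Divide the space of coefficients $(\theta_i)$ into boxes of side $\eta\omega/(2A_k)$, and keep one function from each occupied box. If $C_2$ is large, the functions kept form an $\eta\omega$-net in the supremum norm on $\Omega$. The net depends only on $c$, $\omega$ and the type, and its size is at most
\begin{equation}\label{eq:net}
 C\,\frac{\ell}{\omega}\prod_{1\le|i|\le k}\frac{\delta_{|i|}}{\omega}.
\end{equation}

Each $(u,v)\in Z$ satisfies $|v-h(u)-t|\le\eta\omega$ for one of the boundedly many $t\in\eta\omega\Z\cap[-3\omega,3\omega]$. So $|v-\bar h(u)|\le2\eta\omega$ for one of boundedly many net elements $\bar h$. Fix such an $\bar h$, and put $g_j(u)=G_j(u,\bar h(u))$. By the choice of $\eta$,
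\begin{equation}\label{eq:vertical}
 |G_j(u,v)-g_j(u)|\le\omega/4\qquad\text{whenever }|v-\bar h(u)|\le2\eta\omega .
\end{equation}
It therefore suffices to cover the points of $c$ with
\[
 |v-\bar h(u)|\le2\eta\omega\qquad\text{and}\qquad\min_j|g_j(u)|\ge3\omega/4 .
\]

\textbf{Step 3. Treat the other surfaces along the graph of $\bar h$.}
The $g_j$ are bounded by a constant. Let $\mathcal Y$ be the set of numbers $\pm\frac34\omega(1+\zeta)^l$, $l\ge0$, that obey the same bound. It has $O(\log n)$ elements. The set $\{\min_j|g_j|\ge3\omega/4\}$ is covered by the sets
\[
 U(y)=\{u\in\Omega:\ |g_j(u)-y_j|\le\zeta|y_j|\text{ for all }j\},\qquad y\in\mathcal Y^{K'} .
\]

Fix a representative of each type. Let $G_j^0$ represent the type of $G_j$, and let $g_j^0(u)=G_j^0(u,\bar h(u))$. The $H^a$-norm of $\bar h$ is bounded and $W\le1$. By \eqref{eq:type} and the chain rule, \eqref{eq:taylor} applies to $g_j-g_j^0$. Hence there is $\bar g_j\in g_j^0+\mP_k$, taken from a fixed set of at most $n^C$ functions, with
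\[
 |g_j-\bar g_j|\le C\omega/C_2\le\zeta|y_j| ,
\]
provided that $C_2$ is large.

Apply Lemma \ref{lem:ball} with
\[
 p_j^0=\frac{g_j^0}{2\zeta|y_j|},\qquad p_j=\frac{\bar g_j-y_j}{2\zeta|y_j|},
\]
where $\mG$ ranges over all possible $\bar g_j$. We have $U(y)\subset\{\max_j|p_j|\le1\}$. So $U(y)$ is covered, up to measure $\mu\ell^d$, by $O(\log n)$ members $U'$ on which
\[
 |g_j-y_j|\le(4A_k+3)\zeta|y_j|\le|y_j|/2\qquad\text{for all }j .
\]
On such a member, each $g_j$ has constant sign and $|g_j|\ge3\omega/8$. By \eqref{eq:vertical}, the set
\begin{equation}\label{eq:testset}
 \{(u,v)\in c:\ u\in U',\ |v-\bar h(u)|\le2\eta\omega\}
\end{equation}
lies in one cell. The measure left uncovered is at most $4\eta\omega\mu\ell^d\le Cs/n$ for each $(Z,\bar h,y)$, and there are at most $\Lambda$ such triples.

\textbf{Step 4. Count.}
We put in the family the sets \eqref{eq:testset} for all choices of $\omega$, $K'$, $j_0$, types in $\mL$, $y$, $\bar h$ and $U'$. This family does not depend on the actual surfaces. There are at most $\Lambda$ choices apart from $\bar h$ and $U'$. Multiplying \eqref{eq:net} by $\Lambda\mu^{-A_k}=\Lambda(\omega/(s\delta))^{A_k}$, the powers of $\omega$ cancel and we get
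\[
 \Lambda\,\frac{\ell}{s\delta}\prod_{1\le|i|\le k}\frac{\delta_{|i|}}{s\delta}
 \ \le\ \Lambda\,\frac{\ell}{s\delta}\prod_{1\le|i|<a}(W/\ell)^{a-|i|}.
\]
This is \eqref{eq:size}.
\end{proof}

\begin{lemma}\label{lem:scan}
In the setting of Lemma \ref{lem:cover}, a number of non-adaptive queries bounded as in \eqref{eq:size} produces a function $\hat g$ such that, for all admissible answers,
\[
 \|\hat g-\tilde f\|_c^2\le\Lambda_1\bigl(\err_c(\mL)+s/n\bigr),
\]
where $\Lambda_1=C(\log n)^C$. We call this procedure a \emph{scan} of $c$ with list $\mL$ and precision $s$.
\end{lemma}

\begin{proof}
For each member $P$ of the family with $|P|>0$, take an orthonormal basis in $L^2(P)$ of the polynomials of degree less than $b$, extended by zero. Let $\Phi$ be the union of these bases, and query $Y\phi(X)$ for all $\phi\in\Phi$. By \eqref{eq:tilde}, the answers $y_\phi$ are within $C/\sqrt n$ of $\langle\tilde f,\phi\rangle$. Choose $\hat g\in\mM_c(\mL)$ that minimizes $\max_\phi|\langle\hat g,\phi\rangle-y_\phi|$ up to $n^{-1/2}$. For every $g\in\mM_c(\mL)$,
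\[
 \max_{\phi\in\Phi}|\langle\hat g-g,\phi\rangle|\le2\|g-\tilde f\|_c+C/\sqrt n .
\]
The function $\hat g-g$ is bounded, and it is a polynomial of degree less than $b$ on each cell of at most $2K$ surfaces with types in $\mL$. By Lemma \ref{lem:cover},
\[
 \|\hat g-g\|_c^2\le\Lambda\max_{\phi\in\Phi}\langle\hat g-g,\phi\rangle^2+\Lambda s/n .
\]
Combine the two bounds with the triangle inequality, and take the infimum over $g$.
\end{proof}

\subsection{Refine the lists by sampling}

\begin{lemma}\label{lem:refine}
Let $\mL$ be a list at a cube $B$ of side $W$, and let $B'\subset B$ be a dyadic cube of side $w\ge\ell$. Put $N=(w/\ell)^d$. With at most $\Lambda(w/\delta)(W/\ell)^{\Gamma-a}$ queries, one can find a list $\hat\mL$ at $B'$ such that, with probability at least $1-n^{-2}$,
\[
 \sum_{c\subset B'}\err_c(\hat\mL)\le\Lambda\Bigl(\sum_{c\subset B'}\err_c(\mL)+\frac Nn\Bigr).
\]
\end{lemma}

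\begin{proof}
For each power of two $s\in[1,\ell/\delta]$, draw $sw/\ell$ fine cubes of $B'$ independently and uniformly. Scan each with list $\mL$ and precision $s$. The number of queries follows from \eqref{eq:size}.

A draw $(c,s)$ with output $\hat g$ \textit{rejects} a list $\mL'$ at $B'$ if the squared distance from $\hat g$ to $\mM_c(\mL')$ exceeds $2\Lambda_1s/n$. Let $\hat\mL$ be a list with the fewest rejections.

Call a draw \textit{unreliable} if $\err_c(\mL)>s/n$, and let $Z_0$ count these draws. Let $Z(\mL')$ count the draws with $\err_c(\mL')>8\Lambda_1s/n$. A reliable draw has $\|\hat g-\tilde f\|_c^2\le2\Lambda_1s/n$. It therefore does not reject the list of true types of $f^*$, and it rejects $\mL'$ if it is counted in $Z(\mL')$. So $\hat\mL$ has at most $Z_0$ rejections, and
\begin{equation}\label{eq:votes}
 Z(\hat\mL)\le2Z_0 .
\end{equation}

The variables $Z_0$ and $Z(\mL')$ are sums of independent indicators, and do not depend on the answers. There are at most $n^C$ lists. By Chernoff's bound, with probability at least $1-n^{-2}$,
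\begin{equation}\label{eq:chernoff}
 Z_0\le2\Ep Z_0+C\log n,\qquad \Ep Z(\mL')\le2Z(\mL')+C\log n\quad\text{for all }\mL' .
\end{equation}

A given cube is drawn at precision $s$ on average $s/N$ times. For $0\le t\le\ell/\delta$, the sum of the precisions $s<t$ lies between $t-1$ and $2t$, and the upper bound holds for all $t\ge0$. Since $\err_c\le F_1^2\ell^D$ and $n\ell^D\asymp\ell/\delta$, we may take $\Lambda_1$ so large that $n\err_c(\mL')/(8\Lambda_1)\le\ell/\delta$. Also, $\err_c(\mL')$ is positive for at most $CN$ cubes in $B'$. Hence
\[
 \Ep Z_0\le\frac{2n}{N}\sum_{c\subset B'}\err_c(\mL),\qquad
 \Ep Z(\mL')\ge\frac{n}{8\Lambda_1N}\sum_{c\subset B'}\err_c(\mL')-C .
\]
Together with \eqref{eq:votes} and \eqref{eq:chernoff}, this proves the lemma.
\end{proof}

Choose powers of $1/2$, $1=w_0>w_1>\dots>w_L=\ell$, with $(w_{j}/w_{j+1})^d\le Cn^{\varepsilon/2}$ and with $L$ bounded in terms of $\varepsilon$. Start with the list of all types at $I^D$. Given lists at the cubes of side $w_j$, apply Lemma \ref{lem:refine}, with fresh draws, to every cube of side $w_{j+1}$. By \eqref{eq:Gbig}, the number of queries in this round is at most
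\[
 \Lambda\, w_{j+1}^{-D}\,\frac{w_{j+1}}{\delta}\Bigl(\frac{w_j}{\ell}\Bigr)^{\Gamma-a}
 =\Lambda\,\ell^{-\Gamma}\,w_j^{\Gamma-a}w_{j+1}^{-d}
 \le\Lambda\,\ell^{-\Gamma}n^{\varepsilon/2}.
\]

There are at most $C\ell^{-D}\le Cn$ applications of the lemma, so all of them succeed with probability at least $1-C/n$. We work on this event. Let $\mathcal E_j$ be the sum of $\err_c$ over all fine cubes, for the lists at side $w_j$. Then $\mathcal E_0=0$. Only the $O(w_{j+1}^{-d})$ cubes of side $w_{j+1}$ that are crossed by a surface of $f^*$ contribute to $\mathcal E_{j+1}$. Thus
\[
 \mathcal E_{j+1}\le\Lambda(\mathcal E_j+\ell^{-d}/n)\le\Lambda(\mathcal E_j+\delta).
\]
Since $L$ is bounded, $\mathcal E_L\le\Lambda\delta$.

\subsection{Combine the local estimates}
Every fine cube $c$ now has its own list. Scan it with that list and precision $1$, and call the output $\hat g_c$. By \eqref{eq:size} with $W=\ell$ and by \eqref{eq:Gbig}, this takes $\Lambda\ell^{-a-d}\le\Lambda\ell^{-\Gamma}$ queries in total. By Lemma \ref{lem:scan}, \eqref{eq:tilde} and the bound on $\mathcal E_L$, there is $\Lambda_2=C(\log n)^C$ such that $f=f^*$ satisfies
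\begin{equation}\label{eq:feas1}
 \sum_c\bigl(\|f-\hat g_c\|_c^2-\Lambda_2/n\bigr)_+<\Lambda_2\delta .
\end{equation}

Next, for each dyadic cube of side at least $\ell$, query $Y\phi(X)$ for an orthonormal basis of the polynomials of degree less than $b$ on that cube. These are $O(\ell^{-D})$ further queries. For a suitable constant $C_3$, their answers $y_\phi$ and $f=f^*$ satisfy
\begin{equation}\label{eq:feas2}
 |\langle f,\phi\rangle-y_\phi|<C_3/\sqrt n\qquad\text{for all these }\phi .
\end{equation}
The estimator returns any $\hat f\in\mF$ that satisfies \eqref{eq:feas1} and \eqref{eq:feas2}, and returns $0$ if there is none. It makes at most $\Lambda\ell^{-\Gamma}n^{\varepsilon/2}\le n^{\gamma_D(a)+\varepsilon}$ queries.

It remains to bound $\Delta=\hat f-f^*$. Call a cube crossed if a surface of $f^*$ or of $\hat f$ crosses it. There are $O(\ell^{-d})$ crossed fine cubes. By \eqref{eq:feas1} for both functions, their total contribution to $\|\Delta\|^2$ is at most
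\[
 C\Lambda_2(\delta+\ell^{-d}/n)\le\Lambda\delta .
\]

Let $w_*\ge\ell$ be a power of $1/2$ with $w_*\asymp\ell^{d/D}$. The other fine cubes are grouped into the maximal uncrossed dyadic cubes of side at most $w_*$. Each such cube has side $w_*$ or has a crossed parent. Their number is at most
\[
 w_*^{-D}+C\sum_{w\ge\ell,\ w\text{ dyadic}}w^{-d}\le C\ell^{-d}.
\]
On such a cube $B$, the function $\Delta$ has bounded $H^b$-norm, so it is within $Cw_*^b$ of a polynomial of degree less than $b$. By \eqref{eq:feas2}, its projection onto these polynomials has squared norm at most $C/n$. Hence $\|\Delta\|_B^2\le C/n+Cw_*^{2b}|B|$. Since $w_*^{2b}\asymp\delta$, these cubes contribute at most $C\delta$.

We have shown that $\|\Delta\|^2\le\Lambda\delta$ with probability at least $1-C/n$. As $\Delta$ is always bounded and $1/n\le C\delta$, the theorem follows. \qed

\section{Proof of Corollary \ref{cor:exact}}

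Take $k=\lfloor a\rfloor\ge D$, with $A$ and $\nu$ as in Appendix \ref{sec:lower}. Then $\Gamma(a)=aA-d\nu$, and so
\begin{equation}\label{eq:match}
 \frac{\nu+\gamma_D(a)}{A+\nu}=\frac{a}{a+d}.
\end{equation}
By \eqref{eq:ident}, Theorem \ref{thm:lower} reads $R_n(n^\gamma)\ge(\log n)^{-C}n^{-(\nu+\gamma)/(A+\nu)}$. This gives (i) and the lower bound in (ii). For the upper bound in (ii), apply Theorem \ref{thm:upper} to $a'\in(D,a)$ with $\varepsilon=\gamma_D(a)-\gamma_D(a')$, and let $a'$ increase to $a$. The last statement is (i) together with Theorem \ref{thm:upper} at $a=\alpha_*$. \qed

\section{Proof of Theorem \ref{thm:dict}}

Use the layers of Appendix \ref{sec:lower} with $k=\lfloor a\rfloor$ and $\delta=n^{-a/(a+d)}$. By \eqref{eq:match}, $\delta^{A+\nu}n^\nu=n^{-\gamma_D(a)}$. Choose $\varepsilon>0$ with $2\nu\varepsilon<\gamma_D(a)-\gamma$, and put $\tau=n^{-1/2-\varepsilon}$.

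For each $\phi$ in the dictionary, choose a set $E$ with $|E|=(\log n)^2/n$ and a number $t\ge0$ such that $|\phi|\ge t$ on $E$ and $|\phi|\le t$ off $E$. Put $\psi=\min\{|\phi|,t\}$. Then
\[
 |\phi|\le|\phi|\mone_E+\psi,\qquad t\log n\le\sqrt n\,\|\psi\| .
\]
Apply Lemma \ref{lem:corr} to the $2Q$ functions $\mone_E$ and $\psi$, after normalization. By a union bound, for large $n$ there is an $h$ such that, for every $\phi$ in the dictionary,
\[
 |E\cap T_h|\le\tau|E|^{1/2},\qquad\int_{T_h}\psi\le\tau\|\psi\| .
\]
Let $f^*=\mone_{T_h}$. For a given $\phi$, each of the following holds with probability $1-O(n^{-\gamma-1})$.
\begin{enumerate}
\item[(i)] At most $C$ sample points lie in $E\cap T_h$. Indeed, their number is binomial with mean at most $n^{-\varepsilon}\log n$.
\item[(ii)] $\sum_i\psi(X_i)^2\ge n\|\psi\|^2/2$. This is Chernoff's bound, since $\psi^2\le t^2$ and $n\|\psi\|^2\ge t^2(\log n)^2$.
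\item[(iii)] $\sum_{i:X_i\in T_h}\psi(X_i)\le2n\tau\|\psi\|+Ct\log n\le C\sqrt n\,\|\psi\|$, by Bernstein's inequality.
\end{enumerate}
Use (i) and the Cauchy--Schwarz inequality for $|\phi|\mone_E$, and use (ii) and (iii) for $\psi$. With probability $1-O(1/n)$,
\[
 \Bigl|\sum_if^*(X_i)\phi_j(X_i)\Bigr|\le C\Bigl(\sum_i\phi_j(X_i)^2\Bigr)^{1/2}\qquad\text{for all }j\in[Q].
\]
Fix $\kappa'\in(1,\kappa)$. Given the design, the Gaussian tail bound shows that, with probability $1-o(1)$,
\[
 \Bigl|\sum_i\xi_i\phi_j(X_i)\Bigr|\le\kappa'\sigma\sqrt{2\gamma\log n}\,\Bigl(\sum_i\phi_j(X_i)^2\Bigr)^{1/2}\qquad\text{for all }j\in[Q].
\]
For large $n$, $C+\kappa'\sigma\sqrt{2\gamma\log n}\le\lambda$. The estimator therefore returns $0$ with probability $1-o(1)$, uniformly over dictionaries. Its squared error is then $\|f^*\|^2=\delta$. \qed

\end{document}
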